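# Monte Carlo Grids in High Dimension: Coalescing Particles and the Onset of the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming (DP) on a Monte Carlo grid is generally expected to need exponentially many particles in the state dimension $d$. We determine when this expense is unavoidable. The system has finitely many controls, additive standard Gaussian noise, an $L$-Lipschitz drift of squared norm at most $Pd$, and a recursively enforced probabilistic constraint. The cost and the safe set need only be measurable. We prove that the optimal number of model evaluations is polynomial in $d$ if $L<1$, is $e^{\Theta(\sqrt d)}$ if $L=1$, and is exponential if $L>1$. In the last case the base of the exponential is $\sqrt{1+P(1-L^{-2})}$, up to a factor of at most $1+1/L$. The same base governs unconstrained problems with polynomially long horizons. One particle algorithm gives all the upper bounds. It chooses each disturbance by importance sampling so that trajectories from every initial state coalesce onto a common grid after several steps. The lower bounds apply to all randomized adaptive algorithms.

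## I. Introduction

Dynamic programming is the basic method for controlling nonlinear stochastic systems, and the state dimension is the main obstacle to its use. Deterministic algorithms need exponentially many evaluations of the model [1]. Rust [2] showed that a random grid avoids this for suitably bounded transition densities. Bray [3] then showed that Rust's hypotheses force all but $O(\log d)$ state variables to be nearly memoryless, whichever sampling density is used. Later bounds for weighted meshes [4] also depend on density ratios, which are exponential in $d$ for the systems considered here.

Sampled trees [5] and their multilevel versions [6] are independent of the dimension, but exponential in the effective horizon $H$. Belomestny [7] combined lookahead with a lattice. For possibly deterministic transitions that are nonexpansive in the maximum norm, he proved that the logarithm of the complexity at accuracy $\varepsilon$ has order $\min\{d,H\}\log(H/\varepsilon)$. The effect of noise on the accuracy exponent, with $d$ fixed, is studied in [8].

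Ramadan, Al-Tawaha, Shouman, Atallah and Jin [9] developed Rust's method for Lipschitz systems with additive noise. They allow nonuniform sampling, so that particles can be placed adaptively, and they enforce probabilistic constraints by repeatedly deleting infeasible particles. In the continuum, this deletion computes a one-step probabilistic controlled invariant set in the sense of [10]. They regard the curse of dimensionality as unavoidable, and as aggravated by the constraints. This leaves two questions. How much can a well-placed grid save? When does the curse belong to the problem itself?

This paper answers both questions for Gaussian noise. Let $Q(d)$ be the number of model evaluations needed by the best randomized algorithm. We prove

$$
Q(d)=\begin{cases} d^{\Theta(1)}, & L<1,\\ e^{\Theta(\sqrt d)}, & L=1,\\ e^{\Theta(d)}, & L>1.\end{cases}
$$

For $L>1$ the base lies between

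$$
B_-=\frac{1+P(1-L^{-1})}{\sqrt{1+P(1-L^{-2})}}\quad\text{and}\quad B_+=\sqrt{1+P(1-L^{-2})}, \tag{1}
$$

whose ratio is at most $1+1/L$. The lower bounds hold at any fixed discount factor, where the unconstrained problem needs only $O(1)$ evaluations [5]. The constraint alone therefore restores the curse, and it does so exactly when $L>1$.

Several ingredients are known. Steering two noisy trajectories together underlies dimension-free Harnack inequalities [11] and shifted divergence bounds [12], [13]. Our linear correction is of Schalkwijk–Kailath type [14]. Selecting a sample from a shared list by importance weights appears in [15], and over several steps in [16]; its cost reflects the sample size estimates of [17]. Alternating trees with a grid, and writing controls into coordinates to hide a target, appear in [7]. The link between the memory of a noisy system and its computational difficulty is emphasized in [18]. Our contributions are a grid onto which all trajectories coalesce, an error analysis independent of the number of deletion rounds, and nearly matching lower bounds under a prescribed Lipschitz constant.

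## II. Probabilistic Constraints

Consider the system

$$
x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\mathbb R^d,\quad u_k\in\mathbb U,
$$

where the $w_k$ are independent with the standard Gaussian density $\mathcal W$. Throughout, $w$ denotes a standard Gaussian vector, norms are Euclidean, and $\mathcal T_u\phi(x)=\mathbf E\,\phi(f(x,u)+w)$. We write $\Pi$ for the projection onto the centered ball of radius $\sqrt{Pd}$.

**Assumption 1.**

1. The set $\mathbb U$ has $K$ elements, where $3\le K<\infty$.
2. Each $f(\cdot,u)$ is $L$-Lipschitz, and $\|f(x,u)\|^2\le Pd$.
3. The safe set $\mathbb S\subset\mathbb R^d$ and the stage cost $\ell:\mathbb R^d\times\mathbb U\to[0,1]$ are Borel.

For a violation probability $\epsilon$, define

$$
\mathbb F_\epsilon^0=\mathbb S,\qquad 
\mathbb F_\epsilon^{n+1}=\{x\in\mathbb S:\max_u\mathcal T_u1_{\mathbb F_\epsilon^n}(x)\ge1-\epsilon\}. \tag{2}
$$

These sets decrease to the *feasible set* $\mathbb F_\epsilon$. The permissible controls are

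$$
U_\epsilon(x)=\{u:\mathcal T_u1_{\mathbb F_\epsilon}(x)\ge1-\epsilon\}.
$$

This set is nonempty for $x\in\mathbb F_\epsilon$, because some control satisfies (2) for infinitely many $n$.

We charge the maximal cost once feasibility is lost. For a discount factor $\alpha\in(0,1)$, the normalized value $V_\epsilon$ is thus the unique bounded Borel solution of

$$
V_\epsilon(x)=\begin{cases}\displaystyle\min_{u\in U_\epsilon(x)}\{(1-\alpha)\ell(x,u)+\alpha\mathcal T_uV_\epsilon(x)\},&x\in\mathbb F_\epsilon,\\ 1,&x\notin\mathbb F_\epsilon.\end{cases} \tag{3}
$$

It takes values in $[0,1]$. As $\epsilon$ grows, $\mathbb F_\epsilon$ and $U_\epsilon$ grow and $V_\epsilon$ decreases. For $\mathbb S=\mathbb R^d$, (3) is the ordinary DP equation.

Fix a tolerance $\delta$ with $0<\delta<\epsilon$ and $\epsilon+\delta<1/2$. We abbreviate the subscripts $\epsilon\pm\delta$ to $\pm$. Given $x_0$, an algorithm returns a feasibility verdict $\hat\chi\in\{0,1\}$ and a number $\hat V$. The answer is *correct* if

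$$
1_{\mathbb F_-}(x_0)\le\hat\chi\le1_{\mathbb F_+}(x_0),\qquad V_+(x_0)-\delta\le\hat V\le V_-(x_0)+\delta. \tag{4}
$$

A *query* at any $x\in\mathbb R^d$ returns $1_{\mathbb S}(x)$, together with $f(x,u)$ and $\ell(x,u)$ for all $u$. Let $Q(d)$ be the least query budget with which a randomized adaptive algorithm is correct with probability at least $2/3$, for every $x_0$ and every problem satisfying Assumption 1.

**Remark 1.** Equations (2) and (3) involve $f$ only on $\mathbb S$. The norm bound is therefore needed only on $\mathbb S$, since we may replace $f$ by $\Pi\circ f$. A general nonsingular noise covariance is covered by whitening, with $L$ and $P$ measured in the new coordinates.

We will repeatedly use Gaussian concentration: if $\psi$ is $\lambda$-Lipschitz, then

$$
\Pr\big(\psi(w)>\mathbf E\psi(w)+t\big)\le e^{-t^2/(2\lambda^2)},\qquad t\ge 0. \tag{5}
$$

## III. Coalescing Grids

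The grid of [9] must represent every transition after one step. We allow $m$ steps. Each simulated state $x$ is accompanied by a *shadow* $z$, which ranges over a finite set that does not depend on the initial state. The disturbance of $x$ is chosen from a list in a way that keeps it nearly Gaussian. The chosen list entry also moves $z$ toward $x$, and after $m$ steps the two coincide.

Fix an integer $m\ge1$, a number $s\in(0,1]$ and a failure probability $\eta\in(0,1/3]$. Put

$$
\tau=\frac{(1-\alpha)\delta}{6},\qquad \bar L=L\Big(1+\sqrt{2\log(1/\tau)/d}\Big),
$$

$$
H_j=\sum_{i=0}^{j-1}\bar L^{-2i},\qquad I_m=\frac d2\log\Big(1+\frac P{H_m}\Big).
$$

Starting from $g_0=\sqrt P$, define for $0\le k<m$, with $h=H_{m-k}$,

$$
v_k=1+\frac{g_k^2}{h^2},\qquad \gamma_k=\frac{1+g_k^2/h}{v_k},\qquad g_{k+1}=\frac{\bar L(1-1/h)g_k}{\sqrt{v_k}}. \tag{6}
$$

The list lengths and branching numbers are

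$$
n_k=\big\lceil v_k^{(1+s)d/2}\tau^{-1/s}\big\rceil,\qquad b_k=\big\lceil\tau^{-2}\log(9K/\tau)\big\rceil\quad(k\ge1),
$$

$$
N'=K^m\prod_{k=1}^{m-1}b_k\prod_{k=0}^{m-1}n_k,\qquad b_0=\Big\lceil\tau^{-2}\log\frac{27KN'}{\tau^2\eta}\Big\rceil,\qquad N=b_0N'.
$$

A *word* of length $k$ is a sequence $(u_0,i_0),\dots,(u_{k-1},i_{k-1})$ with $u_t\in\mathbb U$ and $1\le i_t\le b_t$. A *library* assigns to each word of length $k+1\le m$ its own list of $n_k$ samples from the density $\mathcal X_k$ of $\mathcal N(0,v_kI)$. All samples are independent.

---

**Algorithm 1: Coalescing Particle DP**

**Initialization.** Draw two independent libraries. For each, form a grid as follows. Set $z_0=\bot$, with the convention $f(\bot,u)=0$. For every word of length $m$, and every choice of one entry $\xi_k$ from the list of its prefix of length $k+1$, compute

$$
z_{k+1}=f(z_k,u_k)+\gamma_k\xi_k,\qquad 0\le k<m. \tag{7}
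$$

The grid is the indexed family of the $N$ resulting points $z_m$.

**Trees.** Grow a tree of depth $m$ from each grid point, using the *other* library. Also grow one from $x_0$, using the first library. Each node carries a word and a pair $(x,z)$. A root with state $x$ carries the empty word and $(x,\bot)$.

A node at depth $k$ has one child for each $u\in\mathbb U$ and $i\le b_k$. Append $(u,i)$ to its word, and let $\xi^1,\dots,\xi^{n_k}$ be the list of the new word. Put

$$
\mu=\frac{f(x,u)-f(z,u)}{H_{m-k}},\qquad c^j\ \propto\ \frac{\mathcal W(\xi^j-\mu)}{\mathcal X_k(\xi^j)}. \tag{8}
$$

Draw $J$ with probabilities $c^j$, using fresh randomness. The child carries

$$
x'=f(x,u)+\xi^J-\mu,\qquad z'=f(z,u)+\gamma_k\xi^J.
$$

**Finite problem.** Identify each leaf with the root at its grid point $z$. Under control $u$, a node moves to each of its $b_k$ corresponding children with equal probability. Apply (2) and (3), at level $\epsilon$, to this finite system, evaluating $1_{\mathbb S}$ and $\ell$ at the states $x$.

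**Output.** Return the feasibility and the value of the root $x_0$. If it is feasible, also return a minimizing control $\hat u$.

---

For $m=1$, (8) gives the weights of [9] with sampling density $\mathcal N(0,(1+P)I)$. We first show that the selected disturbance $\xi^J-\mu$ has nearly the right law.

**Lemma 1.** *Let $v\ge1$, $\|\mu\|^2\le(v-1)d$ and $n\ge v^{(1+s)d/2}\tau^{-1/s}$. Draw $\xi^1,\dots,\xi^n$ independently from the density $\mathcal X$ of $\mathcal N(0,vI)$, and select $J$ as in (8). Then the law of $\xi^J-\mu$ is within total variation distance $\tau$ of $\mathcal W$.*

*Proof.* Put $p(y)=\mathcal W(y-\mu)$ and $\Lambda=p/\mathcal X$. Since $\mathbf E\Lambda(\xi^j)=1$, Jensen's inequality shows that the density of $\xi^J$ is

$$
p(y)\,\mathbf E\frac{n}{\Lambda(y)+\sum_{j\ge2}\Lambda(\xi^j)}\ \ge\ p(y)\frac n{\Lambda(y)+n-1}.
$$

Its total variation distance from $p$ is therefore at most $\mathbf E_p\min\{1,\Lambda/n\}\le n^{-s}\mathbf E_p\Lambda^s$.

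Let $t=1-1/v$. A Gaussian integral gives

$$
\mathbf E_p\Lambda^s=v^{sd/2}(1+st)^{-d/2}\exp\frac{s(1+s)\|\mu\|^2}{2v(1+st)}.
$$

Using $\|\mu\|^2\le vtd$, $\log(1+st)\ge st/(1+st)$ and $t\le\log v$, we obtain

$$
\frac2d\log\mathbf E_p\Lambda^s\le s\log v+s^2t\le s(1+s)\log v.
$$

The assumption on $n$ completes the proof. ∎

Call a pair $(x,z)$ at depth $k$ *close* if $\|f(x,u)-f(z,u)\|\le g_k\sqrt d$ for all $u$. Every root is close.

**Lemma 2.**

1. *We have $\prod_{k<m}v_k=1+P/H_m$.*
2. *Every leaf has $x=z$.*
3. *Form a child of a fixed close pair, using a fresh list. The law of $x'$ is within total variation distance $\tau$ of $\mathcal N(f(x,u),I)$, and the child is close with probability at least $1-2\tau$.*

*Proof.* Write $h=H_{m-k}$. For $k\le m-2$ we have $H_{m-k-1}=\bar L^2(h-1)$, so (6) gives

$$
v_k\Big(1+\frac{g_{k+1}^2}{H_{m-k-1}}\Big)=v_k+\frac{(h-1)g_k^2}{h^2}=1+\frac{g_k^2}{H_{m-k}}.
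$$

Since $v_{m-1}=1+g_{m-1}^2/H_1$, the first claim follows by telescoping.

Put $e=f(x,u)-f(z,u)$ and $\tilde w=\xi^J-e/h$. Then

$$
x'-z'=\Big(1-\frac{\gamma_k}h\Big)e+(1-\gamma_k)\tilde w=\frac{1-1/h}{v_k}\Big(e-\frac{g_k^2}h\tilde w\Big). \tag{9}
$$

At the last step $h=1$, which proves the second claim.

For a close pair, $\|e/h\|^2\le(v_k-1)d$, so Lemma 1 applies to $\tilde w$. The function $w\mapsto\|e-g_k^2w/h\|$ has Gaussian mean at most $g_k\sqrt{v_kd}$ and Lipschitz constant at most $g_k\sqrt{v_k}$. By (5), it exceeds $g_k\sqrt{v_kd}\,\bar L/L$ with probability at most $\tau$. Replacing $w$ by $\tilde w$ adds at most $\tau$ to this probability. Outside that event, (9) gives $L\|x'-z'\|\le g_{k+1}\sqrt d$, and the child is close. ∎

The deletion process (2) has no contraction factor and can last arbitrarily long. However, its sets are nested, so one deviation bound controls all rounds at once. Define

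$$
\Phi=\{1_{\mathbb F_+^n}:n\ge0\}\cup\{1_{\mathbb F_+},\,1_{\mathbb F_-},\,V_+,\,V_-\}.
$$

Within each tree, declare the leaves *good*. A node at depth $k<m$ with state $x$ is *good* if, for each $u$, its $b_k$ children under $u$ satisfy two conditions:

- for all $\phi\in\Phi$, the average of $\phi$ over their states is within $2\tau$ of $\mathcal T_u\phi(x)$;
- at most $4\tau b_k$ of them are not good.

**Lemma 3.** *With probability at least $1-\eta$, all roots are good.*

*Proof.* We show by backward induction that a subtree grown with fresh lists from a fixed close pair at depth $k$ has a good top node, except with probability $9Ke^{-2b_k\tau^2}$. For $k\ge1$ this number is at most $\tau$.

Fix $u$. The children and their subtrees use disjoint collections of lists, so they are independent and identically distributed. By Lemma 2, the mean of each $\phi\in\Phi$ at a child is within $\tau$ of $\mathcal T_u\phi(x)$.

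The sets $\mathbb F_+^n$ and $\mathbb F_+$ are superlevel sets of the single function $\sum_n2^{-n}1_{\mathbb F_+^n}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [19], all their empirical frequencies are within $\tau$ of their means, except with probability $2e^{-2b_k\tau^2}$. Hoeffding's inequality gives the same bound for each of the other three functions in $\Phi$.

By Lemma 2 and the induction hypothesis, a child fails to be good with probability at most $3\tau$. Hence the second condition fails with probability at most $e^{-2b_k\tau^2}$. Summing over $u$ completes the induction.

The state of each root is independent of the library used for its tree. There are $2N+1\le3b_0N'$ roots, and $b_0e^{-b_0\tau^2}\le\tau^{-2}$. The total failure probability is therefore at most

$$
27KN'b_0e^{-2b_0\tau^2}\le27KN'\tau^{-2}e^{-b_0\tau^2}\le\eta.\qquad∎
$$

We can now bound the error and the cost of the algorithm.

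**Proposition 1.** *With probability at least $1-\eta$, Algorithm 1 satisfies (4), and $\hat u\in U_+(x_0)$ whenever $\hat\chi=1$. For a universal constant $C$, it makes at most*

$$
\big(I_m+\log(1/\eta)\big)^2\exp\Big\{(1+s)I_m+\frac{Cm}s\log\frac K\tau\Big\} \tag{10}
$$

*queries.*

*Proof.* Assume that all roots are good. By Lemma 2, identifying leaves with roots then preserves both states and goodness. Let hats denote objects of the finite problem, and let $x_a$ be the state of node $a$.

Let $\phi\in\Phi$ and $t\ge0$. Suppose that a function $\psi$ on the nodes, with values in $[0,1]$, satisfies $\psi(a)\le\phi(x_a)+t$ at all good nodes. Then at every good node,

$$
\hat{\mathcal T}_u\psi(a)\le\mathcal T_u\phi(x_a)+t+6\tau. \tag{11}
$$

Here the children that are not good contribute at most $4\tau$, and the sampling error at most $2\tau$. Likewise, $\psi(a)\ge\phi(x_a)-t$ at all good nodes implies, at every good node,

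$$
\hat{\mathcal T}_u\psi(a)\ge\mathcal T_u\phi(x_a)-t-6\tau. \tag{12}
$$

We claim that for all $n$ and all good $a$,

$$
1_{\mathbb F_-}(x_a)\le1_{\hat{\mathbb F}^n}(a)\le1_{\mathbb F_+^n}(x_a). \tag{13}
$$

This holds for $n=0$. Since $6\tau\le\delta$, the upper inequality passes from $n$ to $n+1$ by (11). The lower one passes by (12), applied to a control in $U_-(x_a)$. Letting $n\to\infty$ proves the first part of (4). One further application of (11) and (12) gives, at good nodes,

$$
U_-(x_a)\subset\hat U(a)\subset U_+(x_a). \tag{14}
$$

Let $t$ be the maximum of $\max\{\hat V(a)-V_-(x_a),0\}$ over good nodes. If $x_a\notin\mathbb F_-$, the difference is nonpositive. Otherwise $a$ is feasible by (13), and the control that is optimal for $V_-$ is permissible at $a$ by (14). Thus (11) gives $t\le\alpha(t+6\tau)$, that is, $t\le\alpha\delta$.

For $V_+(x_a)-\hat V(a)$, the difference is nonpositive when $a$ is infeasible. Otherwise we use the control that is optimal for $\hat V$, together with (12)–(14), and obtain the same bound $\alpha\delta$. This proves (4).

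The grids require at most $2N$ queries, and the trees at most $(2N+1)\prod_{k<m}Kb_k$. By Lemma 2,

$$
\prod_{k<m}n_k\le(2\tau^{-1/s})^me^{(1+s)I_m}.
$$

Also $b_0=O\big(\tau^{-2}[I_m+\log(1/\eta)+(m/s)\log(K/\tau)]\big)$, and this factor occurs twice. Substitution gives (10). ∎

The arithmetic work is polynomial in $d$ and in (10). Each deletion round before termination removes a node, and value iteration need only reach accuracy $(1-\alpha)\delta$.

**Corollary 1.** *Fix the problem and $x_0$. Run Algorithm 1 with tolerances tending to zero and summable failure probabilities. For all but countably many $\epsilon\in(0,1/2)$, its values converge almost surely to $V_\epsilon(x_0)$.*

*Proof.* By the Borel–Cantelli lemma, (4) fails only finitely often. The monotone function $\epsilon\mapsto V_\epsilon(x_0)$ has at most countably many discontinuities. ∎

**Remark 2.** The algorithm also yields a recursively feasible controller. Put $\delta_k=\delta/(2(k+1)(k+2))$, $\epsilon_0=\epsilon$ and $\epsilon_{k+1}=\epsilon_k+2\delta_k$, so that $\epsilon_k\le\epsilon+\delta$. At time $k$, run it afresh at $x_k$ with level $\epsilon_k+\delta_k$, and with tolerance and failure probability $\delta_k$. If $x_k\in\mathbb F_{\epsilon_k}$, then applying $\hat u$ gives $x_{k+1}\in\mathbb F_{\epsilon_{k+1}}$ with probability at least $1-\epsilon-2\delta$.

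## IV. Lower Bounds

In this section all parameters are fixed and $d$ is sufficiently large. The cost is $\ell=0$ unless stated otherwise, and unused controls duplicate one that is used. We begin with the standard hidden-target argument [5], [7].

**Lemma 4.** *Consider a reference problem and finitely many alternatives indexed by $\theta$, all with the same $x_0$. Suppose that no answer is correct for both the reference and an alternative. Suppose also that a query distinguishes alternative $\theta$ from the reference only on a set $\mathbb A_\theta$. If $\Pr(x\in\mathbb A_\theta)\le p$ for every $x$, with $\theta$ uniform, then $Q(d)\ge1/(3p)$.*

*Proof.* Run an algorithm on the reference and on alternative $\theta$ with the same random seed. With probability at least $1/3$ both answers are correct, and hence different. In that event the reference run queries $\mathbb A_\theta$. That run does not depend on $\theta$, so a budget of $q$ queries must satisfy $qp\ge1/3$. ∎

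Two of our constructions simulate a finite automaton. By this we mean that its configurations $\mathsf c$ have disjoint Borel *cells* $G_{\mathsf c}$, and that

$$
\mathcal T_u1_{G_{\mathsf c\cdot u}}(x)\ge1-d^{-3}\quad\text{for all }x\in G_{\mathsf c},\ u\in\mathbb U, \tag{15}
$$

where $\mathsf c\cdot u$ is the successor of $\mathsf c$ under $u$.

**Lemma 5.** *Assume (15). Let $\mathbb S$ be a union of cells, and let $x_0\in G_{\mathsf c_0}$. If the automaton has an infinite path of safe configurations from $\mathsf c_0$, then $x_0\in\mathbb F_-$. Otherwise $x_0\notin\mathbb F_+$.*

*Proof.* By (15) and induction on $n$, the cells along an infinite safe path lie in every $\mathbb F_-^n$.

Conversely, let $x\in G_{\mathsf c}\cap\mathbb F_+$ and $u\in U_+(x)$. The probabilities of moving into $\mathbb F_+$ and into $G_{\mathsf c\cdot u}$ sum to more than one, so these sets intersect. Iterating from $x_0\in\mathbb F_+$ produces an infinite safe path. ∎

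**Proposition 2.** *If $L<1$, then*

$$
\liminf_{d\to\infty}\frac{\log Q(d)}{\log d}\ge\frac{\log2}{2\log(1/L)}.
$$

*Proof.* Put $A=\frac12\sqrt{(1-L^2)Pd}$ and $r=(\log d)/(1-L)$. Let $\nu$ be the largest integer with $AL^{\nu-1}>2r$, so that $\nu\sim\log d/(2\log(1/L))$. For $u=\pm1$, let

$$
f(x,u)=\Pi(Au,Lx_1,\dots,Lx_{\nu-1},0,\dots,0).
$$

For $\sigma\in\{-1,0,1\}^\nu$, define

$$
G_\sigma=\{x:|x_i-AL^{i-1}\sigma_i|\le r\text{ for }i\le\nu\}.
$$

These cells are disjoint, and $\Pi$ is inactive on them. If $|w_i|\le\log d$ for $i\le\nu$, control $u$ changes $\sigma$ to $(u,\sigma_1,\dots,\sigma_{\nu-1})$. Hence (15) holds.

Take $x_0=0$. In the reference problem, the safe cells are those with $\sigma_\nu=0$, so every path is unsafe after $\nu$ steps. For $\theta\in\{\pm1\}^\nu$, add to $\mathbb S$ the union $\mathbb A_\theta$ of the cells of the cyclic shifts of $\theta$. Writing $\theta$ and then repeating it gives an infinite safe path. Lemmas 4 and 5 apply with $p=\nu2^{-\nu}$. ∎

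At $L=1$ the controls are not needed. Infeasibility spreads to the origin from a small hidden set.

**Proposition 3.** *If $L=1$, then $\log Q(d)\ge c\sqrt{Pd}$ for large $d$, where $c>0$ depends only on $\epsilon+\delta$.*

*Proof.* Put $R=\sqrt{Pd}$ and $n=\lfloor R\rfloor$. Let $\bar x$ denote $x$ with all coordinates after the $n$th set to zero. Take $f(x,u)=\Pi(\bar x)$ and $x_0=0$. The reference problem has $\mathbb S=\mathbb R^d$ and is feasible.

Since $\epsilon+\delta<1/2$, there are $a,t>0$ with $\Pr(w_1>a)-\Pr(w_1>t)>\epsilon+\delta$. Put $c_0=a/(2t+2)$. For $\theta\in\{\pm n^{-1/2}\}^n$, padded with zeros, let the unsafe set be

$$
\mathbb A_\theta=\{x:\|\bar x\|\le R+t+1,\ \langle x,\theta\rangle>c_0R\}.
$$

Suppose that $x\in\mathbb F_+$ and $\|\bar x\|\le R+t+1$. Since $x$ is safe, $\langle x,\theta\rangle\le c_0R$. The point $z=\Pi(\bar x)$ is $\bar x$ multiplied by a number in $[1-(t+1)/R,\,1]$. Thus

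$$
\langle z,\theta\rangle\ge\langle x,\theta\rangle-a/2.
$$

For large $d$, uniformly in $z$ and $\theta$, the event

$$
\langle w,\theta\rangle\ge a,\qquad\langle w,z\rangle\le tR,\qquad\|\bar w\|^2\le2n
$$

has probability greater than $\epsilon+\delta$. It therefore contains a $w$ for which $x'=z+w\in\mathbb F_+$. This point satisfies

$$
\|\bar x'\|^2\le R^2+2tR+2R\le(R+t+1)^2,\qquad\langle x',\theta\rangle\ge\langle x,\theta\rangle+a/2.
$$

Iterating contradicts $\langle x,\theta\rangle\le c_0R$. Hence $x_0\notin\mathbb F_+$.

For $R\ge t+1$, Hoeffding's inequality gives $\Pr(x\in\mathbb A_\theta)\le e^{-c_0^2n/8}$ for every $x$. Lemma 4 completes the proof. ∎

For $L>1$ the drift can correct errors. Rounding to the nearest codeword would violate the Lipschitz bound, so we move only part of the way toward it. We use two classical results.

- **Gaussian coding theorem [20].** Let $0<\rho<\frac12\log(1+P_0/\sigma^2)$. For large $n$ there are at least $2e^{\rho n}$ distinct points of $\mathbb R^n$, of squared norm at most $P_0n$, for which nearest-neighbor decoding under noise $\sigma w$ has error probability $e^{-\Omega(n)}$, uniformly over the points.
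- **Kirszbraun's theorem [21].** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

**Lemma 6.** *Let $L>1$ and $0<\rho<\log B_-$. There are $P'<P$ and $c>0$ such that, for all large $n$, there exist an $L$-Lipschitz map $\varphi:\mathbb R^n\to\mathbb R^n$ and at least $2e^{\rho n}$ disjoint closed sets $C_j$ with the following properties. Each $C_j$ contains a fixed point $a_j$ of $\varphi$, and for all $x\in C_j$,*

$$
\|\varphi(x)\|^2\le P'n,\qquad\Pr(\varphi(x)+w\notin C_j)\le e^{-cn^{2/3}}. \tag{16}
$$

*Proof.* Put

$$
\beta=\frac P{(P+1)L},\qquad r^2=\frac1{1-\beta^2},\qquad\kappa=\frac{L-\beta}{L-1}.
$$

Since $(P-\beta^2r^2)/r^2=P(1-\beta/L)$, we have

$$
1+\frac{P-\beta^2r^2}{\kappa^2r^2}=1+\frac{P(L-1)^2}{L(L-\beta)}=B_-^2.
$$

We can therefore choose $\kappa'>\kappa$ and positive $P_0,P_1,P'$ with

$$
P_0+\beta^2r^2<P_1<P'<P,\qquad\rho<\tfrac12\log\big(1+P_0/(\kappa'r)^2\big).
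$$

Take codewords $a_j$ from the coding theorem with $\sigma=\kappa'r$. Their Voronoi cells, translated to the origin, are

$$
Y_j=\{y:\langle y,a_i-a_j\rangle\le\tfrac12\|a_i-a_j\|^2\text{ for all }i\}.
$$

We have $\Pr(\kappa'rw\notin Y_j)=e^{-\Omega(n)}$. Applying this to each bounding half-space shows that $Y_j$ contains a centered ball of radius $\Omega(\sqrt n)$. Define

$$
D_j=\{z\in Y_j/\kappa':\|a_j+\beta z\|^2\le P_1n\}.
$$

This set is closed and convex, and contains $0$. By (5), $\Pr(rw\notin D_j)=e^{-\Omega(n)}$. All these estimates are uniform in $j$.

We next construct a set that the recursion $z\mapsto\beta z+w$ is unlikely to leave from any of its points. For integers $t\ge0$, put

$$
\psi_t(z)=\mathbf E\operatorname{dist}\big(\beta^tz+r\sqrt{1-\beta^{2t}}\,w,\ D_j\big).
$$

Then $\psi_t$ is $\beta^t$-Lipschitz, and $\mathbf E\psi_t(\beta z+w)=\psi_{t+1}(z)$. Because $D_j$ is convex and contains $0$, the Cauchy–Schwarz inequality gives, for large $n$,

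$$
\psi_t(0)\le\mathbf E\big[r\|w\|1\{rw\notin D_j\}\big]\le1.
$$

Thus the closed set

$$
Z_j=\{z:\psi_t(z)\le1+n^{1/3}\beta^{t/2}\text{ for all }t\ge0\}
$$

contains $0$. For $z\in Z_j$, (5) gives

$$
\Pr(\beta z+w\notin Z_j)\le\sum_{t\ge0}\exp\big\{-\tfrac12n^{2/3}(1-\sqrt\beta)^2\beta^{-t}\big\}\le e^{-cn^{2/3}}.
$$

The condition for $t=0$ places $Z_j$ within distance $1+n^{1/3}$ of $D_j$. Hence $\|a_j+\beta z\|^2\le P'n$ on $Z_j$. By convexity,

$$
Y_j/\kappa=Y_j/\kappa'+(1/\kappa-1/\kappa')Y_j.
$$

The last summand contains a centered ball of radius $\Omega(\sqrt n)$, so $Z_j\subset Y_j/\kappa$.

Set $C_j=a_j+Z_j$, and define $\varphi(a_j+z)=a_j+\beta z$ for $z\in Z_j$. This gives (16). It remains to check disjointness and the Lipschitz bound.

Take $z\in Z_i$ and $z'\in Z_j$, and put $\Delta=a_i-a_j$ and $\zeta=z-z'$. The inclusions $\kappa z\in Y_i$ and $\kappa z'\in Y_j$ imply $\langle\Delta,\Delta+\kappa\zeta\rangle\ge0$. Thus $p=(\kappa-\beta)\Delta$ and $q=\Delta+\kappa\zeta$ satisfy $\langle p,q\rangle\ge0$. By the definition of $\kappa$,

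$$
\kappa(\Delta+\beta\zeta)=p+\beta q,\qquad\kappa L(\Delta+\zeta)=p+Lq.
$$

Since $0<\beta<L$, we have $\|p\|\le\|p+\beta q\|\le\|p+Lq\|$. For $i\ne j$ this shows that $\Delta+\zeta\ne0$, so the sets $C_j$ are disjoint. It also shows that $\|\Delta+\beta\zeta\|\le L\|\Delta+\zeta\|$, so $\varphi$ is $L$-Lipschitz on their union. Kirszbraun's theorem extends it to $\mathbb R^n$. ∎

Three controls suffice to write an arbitrary message into a row of such blocks.

**Proposition 4.** *If $L>1$, then*

$$
\liminf_{d\to\infty}Q(d)^{1/d}\ge\max\{B_-,B_+^{1/7}\}.
$$

*The same bound holds for problems with $\mathbb S=\mathbb R^d$ and $\alpha=1-d^{-2}$.*

*Proof.* Fix $0<\rho<\log B_-$ and apply Lemma 6 with $n=\lceil\log^2d\rceil$. Put

$$
\nu=\lfloor\rho n/\log2\rfloor,\qquad T=\lfloor(d-\nu-1)/n\rfloor,\qquad A=\log^4d.
$$

Label $2^\nu+1$ of the sets $C_j$ by the elements of $\{\pm1\}^\nu$ and a blank symbol $*$. Split the state into a register $y\in\mathbb R^{\nu+1}$ and blocks $x^1,\dots,x^T\in\mathbb R^n$. Any remaining coordinates are ignored and have zero drift.

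For $\sigma\in\{-1,0,1\}^{\nu+1}$, let

$$
R_\sigma=\{y:|y_i-A\sigma_i|\le i\log d\text{ for all }i\}.
$$

Distinct sets $R_\sigma$ are at distance at least $A-2(\nu+1)\log d\ge2\sqrt{Pn}$. Let $\hat\sigma$ consist of the first $\nu$ entries of $\sigma$, with zeros replaced by ones. The map equal to $a_{\hat\sigma}$ on $R_\sigma$ is then $1$-Lipschitz. Extend it to a $1$-Lipschitz map $\pi$ on $\mathbb R^{\nu+1}$, and define

$$
\begin{aligned}
f(x,\pm1)&=\Pi\big(\pm A,y_1,\dots,y_\nu;\ \varphi(x^1),\dots,\varphi(x^T)\big),\\
f(x,0)&=\Pi\big(0;\ \pi(y),\varphi(x^1),\dots,\varphi(x^{T-1})\big).
\end{aligned}
$$

Each group of inputs is used at most once, so these maps are $L$-Lipschitz.

Give the configuration $(\sigma;j_1,\dots,j_T)$ the cell $R_\sigma\times C_{j_1}\times\dots\times C_{j_T}$. On every cell the argument of $\Pi$ has squared norm at most $P'd+4A^2(\nu+1)\le Pd$, so $\Pi$ is inactive. Controls $\pm1$ push a sign into the register and preserve the block labels. Control $0$ clears the register and changes the labels to $(\hat\sigma,j_1,\dots,j_{T-1})$. By (16), each such transition fails with probability at most

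$$
Te^{-cn^{2/3}}+2(\nu+1)e^{-(\log d)^2/2}\le d^{-3}.
$$

Thus (15) holds.

Take $x_0=(0;a_*,\dots,a_*)$. In the reference problem, a configuration is safe when $\sigma_{\nu+1}=0$ and $j_T=*$. The first condition fails after $\nu+1$ consecutive nonzero controls, and the second after $T$ uses of control $0$. There is therefore no infinite safe path.

For $\theta\in(\{\pm1\}^\nu)^T$, add to $\mathbb S$ the union $\mathbb A_\theta$ of all cells with $(j_1,\dots,j_T)=\theta$. Loading the entries of $\theta$ in reverse order reaches such a cell safely in $k_0=T(\nu+1)=O(d)$ steps. Control $+1$ then keeps the labels equal to $\theta$ forever. The sets $\mathbb A_\theta$ are disjoint, so Lemmas 4 and 5 give

$$
Q(d)\ge2^{\nu T}/3=e^{(\rho-o(1))d}.
$$

For the unconstrained claim, compare $\ell=1$, whose value is $1$, with $\ell=1-1_{\mathbb A_\theta}$. Under the same control sequence, $\Pr(x_k\notin\mathbb A_\theta)\le kd^{-3}$ for $k\ge k_0$. The second value is thus at most

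$$
(1-\alpha)k_0+\frac{d^{-3}}{1-\alpha}=O(1/d),
$$

and Lemma 4 applies again. Letting $\rho\uparrow\log B_-$ gives the bound $B_-$ in both cases.

Finally, put $t=P(1-1/L)$, so that $B_-B_+=1+t$ and $B_+^2\le1+2t$. If $t\ge1$, then $1+2t\le(1+t)^{7/4}$, which gives $B_-\ge B_+^{1/7}$. If $t<1$, carry out the construction in only $\lfloor td\rfloor$ coordinates, with $P/t$ in place of $P$. The corresponding $B_-^2$ is at least $4/3$. The exponent per original dimension is therefore at least

$$
\frac t2\log\frac43\ge\frac t7\ge\frac17\log B_+.\qquad∎
$$

## V. Dependence on the Dimension

We now choose $m$ in Proposition 1 and combine the bounds.

**Theorem 1.** *Fix $K\ge3$, $P,L>0$, $\alpha\in(0,1)$, and $0<\delta<\epsilon$ with $\epsilon+\delta<1/2$. As $d\to\infty$, the following hold.*

1. *If $L<1$, then for a universal constant $C$,*
$$
\frac{\log2}{2\log(1/L)}-o(1)\le\frac{\log Q(d)}{\log d}\le\frac{C\log(K/\tau)}{\log(1/L)}+o(1).
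$$
2. *If $L=1$, then $\log Q(d)=\Theta(\sqrt d)$.*
3. *If $L>1$, then with $B_\pm$ as in (1),*
$$
\max\{B_-,B_+^{1/7}\}-o(1)\le Q(d)^{1/d}\le B_++o(1),
$$
*and $B_+/B_-\le1+1/L$.*

*For unconstrained problems with $\alpha=1-d^{-2}$, part 3 remains true, while $\log Q(d)=O(\sqrt{d\log d})$ for $L\le1$. Algorithm 1 attains all the upper bounds.*

*Proof.* The lower bounds are Propositions 2–4. For the upper bounds we use (10) with $\eta=1/3$.

If $L<1$, then $\bar L\to L$ and $1/H_m\le\bar L^{2(m-1)}$. Take $s=1$ and

$$
m=1+\Big\lceil\frac{\log d}{2\log(1/\bar L)}\Big\rceil.
$$

Then $I_m\le P/2$, and part 1 follows.

If $L\ge1$, then

$$
\frac1{H_m}=1-\bar L^{-2}+\frac{\bar L^{-2m}}{H_m}\le1-\bar L^{-2}+\frac1m. \tag{17}
$$

For $L=1$, take $s=1$ and $m=\lceil\sqrt{d/\log(1/\tau)}\rceil$. By (17), both terms in the exponent of (10) are $O(\sqrt{d\log(1/\tau)})$. This proves part 2. It also proves the unconstrained bound for $L\le1$, where $\log(1/\tau)=O(\log d)$.

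For $L>1$, take $m=\lceil\sqrt d\rceil$ and $s=d^{-1/4}$. With either choice of $\alpha$, (17) gives $I_m\le d\log B_++o(d)$, and all other contributions to the logarithm of (10) are $o(d)$. Lastly,

$$
\frac{B_+}{B_-}=\frac{1+P(1-1/L)(1+1/L)}{1+P(1-1/L)}\le1+\frac1L.\qquad∎
$$

## VI. Examples

The following examples evaluate the bounds; they are not simulations.

**Example VI.1.** Consider the $d$-dimensional version $x_{k+1}=0.95x_k+u_k+w_k$ of the first example in [9]. Suppose that the $K$ control vectors and the safe set lie in a centered ball of radius $O(\sqrt d)$. Every coordinate is strongly persistent, so by [3] the system is outside the polynomial regime of Rust's theorem. By Remark 1 and Theorem 1, feasibility and value can nevertheless be computed in the sense of (4) with polynomially many queries. This holds for any Borel safe set in that ball and any Borel cost with values in $[0,1]$. The degree supplied by (10) is large.

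**Example VI.2.** For $P=100$, the bases in (1) are as follows.

| $L$ | $1.01$ | $1.1$ | $2$ | $10$ | $L\to\infty$ |
|---|---|---|---|---|---|
| $B_-$ | 1.15 | 2.36 | 5.85 | 9.10 | 10.05 |
| $B_+$ | 1.72 | 4.28 | 8.72 | 10.00 | 10.05 |

The one-step grid, $m=1$, has base $\sqrt{1+P}\approx10.05$ for every $L$.

The saving is largest for finely discretized dynamics. Consider

$$
x_{k+1}=x_k+\Delta\,b(x_k,u_k)+\sqrt\Delta\,w_k,
$$

where $b$ is $L_b$-Lipschitz, the safe set lies in the centered ball of radius $\sqrt d$, and $\|b\|=O(\sqrt d)$ there. Whitening gives $L=1+L_b\Delta$ and $P=(1+O(\Delta))/\Delta$. As $\Delta\to0$, the one-step base diverges like $\Delta^{-1/2}$, whereas $B_+\to\sqrt{1+2L_b}$.

## VII. Conclusion

For Lipschitz systems with Gaussian noise, the worst-case cost of probabilistically constrained DP is exponential in the dimension exactly when the drift is allowed to expand distances. A Monte Carlo grid generated by the dynamics achieves the optimal order of $\log Q(d)$ in all three regimes, with no regularity of the cost or the safe set. The constants in the algorithm have not been optimized, and the proofs use the Gaussian form of the noise. For finite $L>1$, the base is determined within a factor of $1+1/L$ and its logarithm within a factor of $7$. Its exact value remains open.
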